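\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}

\title{A Gaussian comparison proof of the null limit\\ of the Tobit score process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Li, Song, Wang and Zhang (2026), which states that generalized Tobit residuals, cumulated along the estimated index, converge weakly to a Gaussian process under correct specification. The residual is the conditional mean of the latent normal error, so Jensen's inequality lets us replace it by that error in both maximal inequalities that the proof needs. The effect of estimating the index then reduces to a maximum of polynomially many normal variables, whose variances are bounded by counting close pairs of observations. Tightness reduces to the continuity of Brownian motion. No Donsker class, entropy bound or chaining argument is used. The Donsker assumption of the original theorem is dropped, and second moments of the covariates suffice. The same lemmas also give the validity of the multiplier bootstrap and the null limit with unknown scale.

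\medskip\noindent
\textbf{Keywords:} Gaussian comparison; Generalized residual; Specification test; Tobit model
\end{abstract}

\section{Introduction}

Outcomes such as hours worked or spending on durable goods are often censored at zero. The model of \citet{Tobin} describes them as the positive part of a normal linear regression. Its estimates are only as reliable as that description, so the model should be tested before it is used.

Local tests, such as that of \citet{Koul}, smooth the residuals. Global tests cumulate them, either along the covariates \citep{Stute} or along the fitted index \citep{StuteZhu,Lin}. \citet{Li} applied the second construction to the generalized Tobit residual. Their main result, Theorem 3.1, identifies the null limit of the resulting process, and their multiplier bootstrap is designed to reproduce this limit. The theorem presents two difficulties. The estimator appears inside an indicator, where Taylor expansion is unavailable, and the process must be shown to be tight.

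The established solution to both is to work with a Donsker class indexed by the threshold and the regression coefficient. \citet{Li} assume that such a class is Donsker and support the assumption with a bracketing calculation under fourth moments. They also establish its $L^2$-continuity and carry the calculation over to a class of gradients. The shortest general route known to us combines Theorem 2.1 of \citet{VW07} with the entropy bound and the central limit theorem for Vapnik--Chervonenkis classes \citep[Theorems 2.6.7 and 2.5.2]{VW96}. See \citet{Delgado} for a recent argument of this kind. That route is brief once the Donsker property is granted, but the property itself rests on covering numbers, symmetrization and chaining.

We neither assume nor prove a Donsker property. One comparison with the latent errors handles both difficulties. Beyond elementary inequalities, the proof uses only the law of large numbers, the multivariate central limit theorem, the continuity of Brownian motion and the integrability of its maximum, and the usual characterization of weak convergence of bounded processes. It also needs fewer hypotheses. Assumptions (A5) and (A6) of \citet{Li} disappear, fourth moments become second moments, and only the true index needs a bounded density.

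Most of the ingredients are classical. The interpretation of generalized residuals as conditional means comes from \citet{Gourieroux} and is recalled by \citet{Li} as motivation. We also keep the latter paper's split of the estimation effect into a smooth part and an indicator part. Our use of Jensen's inequality is the device that compares Rademacher with Gaussian averages \citep[Chapter 4]{LT}. The count of half-spaces goes back to Schl\"afli \citep[see][]{Cover}, and its combination with a union bound to \citet{VC}. Conditioning on the covariates to obtain a time-changed Brownian motion is in the spirit of \citet{Bhattacharya}. For linear mixed models, \citet[Section 3.1]{Peterlin} reports a condition for handling a fitted ordering under sub-Gaussian errors, stated in terms of the number of observations near a threshold. We have not seen the supplement that proves it, and it may overlap with our treatment of the indicator part. Our contribution is to combine the latent-error comparison with a count of close pairs, which bounds the number of changed indicators for all thresholds and all nearby coefficients at once.

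Section 2 sets out the model and the process. Section 3 states the main theorem and two by-products, and Section 4 concludes. The assumptions and proofs are in Appendix A.

\section{The Score-based Process}

\subsection{Testing Framework}

We observe $W_i=(Y_i,X_i^\top)^\top$, $i=1,\dots,n$, with $X_i\in\R^p$. The model is \emph{correctly specified with parameter $\beta_0$} if
\[
Y_i=\max(0,X_i^\top\beta_0+e_i),
\]
where the pairs $(X_i,e_i)$ are i.i.d.\ and $e_i\sim N(0,1)$ is independent of $X_i$. An unknown scale is treated in Section \ref{s:scale}.

Let $d=I(Y>0)$ and $\lambda=\phi/\Phi$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The generalized residual is
\[
u(W,\beta)=d(Y-X^\top\beta)-(1-d)\lambda(-X^\top\beta).
\]
An uncensored observation reveals $e_i$, while a censored one reveals only that $e_i\le-X_i^\top\beta_0$. Since $\E[e\mid e\le x]=-\lambda(x)$, correct specification gives
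\begin{equation}\label{e:key}
u(W_i,\beta_0)=\E[e_i\mid W_1,\dots,W_n].
\end{equation}
In particular, $\E[u(W,\beta_0)\mid X]=0$ and $\E[u^2(W,\beta_0)\mid X]\le1$.

The residual is continuously differentiable in $\beta$, with
\begin{equation}\label{e:grad}
\partial_\beta u(W,\beta)=-w(W,\beta)X,\qquad
w(W,\beta)=d-(1-d)\dot\lambda(-X^\top\beta)\in[0,1].
\end{equation}
The bounds on $w$ hold because $-\dot\lambda(x)=\lambda(x)\E[x-e\mid e\le x]$ and $1+\dot\lambda(x)=\operatorname{Var}(e\mid e\le x)$ are both nonnegative.

\subsection{The Process and the Test Statistic}

Given an estimator $\hat\beta$, the process and the statistic of \citet{Li} are
\[
U_n(t,\beta)=\frac1{\sqrt n}\sum_{i=1}^n u(W_i,\beta)I(X_i^\top\beta\le t),\qquad
KS_n=\max_{j\le n}|U_n(X_j^\top\hat\beta,\hat\beta)|.
\]
Their limits are described by
\begin{gather*}
G(t,\beta)=\E[w(W,\beta)XI(X^\top\beta\le t)],\qquad H(\beta)=\E[w(W,\beta)XX^\top],\\
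\Sigma(t,\beta)=u(W,\beta)\bigl[I(X^\top\beta\le t)-G^\top(t,\beta)H^{-1}(\beta)X\bigr].
\end{gather*}
Under correct specification $\E[d\mid X]=\Phi(X^\top\beta_0)$. Hence in $G(t,\beta_0)$ and $H(\beta_0)$ the weight $w$ may be replaced by its conditional mean
\[
\ell(X)=\Phi(X^\top\beta_0)-\Phi(-X^\top\beta_0)\dot\lambda(-X^\top\beta_0).
\]

\section{Asymptotic Properties}

We write $\Rightarrow$ for weak convergence in $\ell^\infty(\R)$ to a tight limit, with outer probabilities where needed. The symbol $U_\infty(\cdot,\beta)$ denotes a centered Gaussian process with covariance $\E[\Sigma(t_1,\beta)\Sigma(t_2,\beta)]$.

\subsection{Asymptotic Null Distribution}

Assumptions (B1)--(B3) of Appendix A ask for a bounded density of $X^\top\beta_0$, second moments of $X$, a nonsingular information matrix, and the usual influence expansion of $\hat\beta$. All are among the hypotheses of Theorem 3.1 of \citet{Li}, so the following result contains that theorem.

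\begin{theorem}\label{t:main}
Under correct specification with parameter $\beta_0$ and Assumptions (B1)--(B3), uniformly in $t\in\R$,
\begin{equation}\label{e:rep}
U_n(t,\hat\beta)=\frac1{\sqrt n}\sum_{i=1}^n u(W_i,\beta_0)\bigl[I(X_i^\top\beta_0\le t)-G^\top(t,\beta_0)H^{-1}(\beta_0)X_i\bigr]+o_p(1),
\end{equation}
and $U_n(\cdot,\hat\beta)\Rightarrow U_\infty(\cdot,\beta_0)$ in $\ell^\infty(\R)$.
\end{theorem}

The path $U_n(\cdot,\hat\beta)$ is a right-continuous step function that starts at zero and jumps only at the fitted indices. Thus $KS_n$ is its supremum norm, and the continuous mapping theorem applies.

\begin{corollary}
Under the conditions of Theorem \ref{t:main}, $KS_n$ converges in distribution to $\sup_t|U_\infty(t,\beta_0)|$.
\end{corollary}

The results of the next two subsections are by-products and play no part in the proof of Theorem \ref{t:main}.

\subsection{The Multiplier Bootstrap}

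Let $G_n$ and $H_n$ be the sample averages corresponding to $G$ and $H$, with the weight $w$. Let $V_1,V_2,\dots$ be i.i.d.\ with mean zero and variance one, independent of the data, and put
\[
U_n^*(t,\hat\beta)=\frac1{\sqrt n}\sum_{i=1}^n V_i\,u(W_i,\hat\beta)\bigl[I(X_i^\top\hat\beta\le t)-G_n^\top(t,\hat\beta)H_n^{-1}(\hat\beta)X_i\bigr].
\]
We write $\Rightarrow_p$ when the bounded Lipschitz distance between the conditional law given the data and the limit law tends to zero in probability.

\begin{theorem}\label{t:boot}
Whether or not the model is correctly specified, suppose that $\hat\beta\to\beta^*$ in probability, that (B1) and (B2) hold with $\beta^*$ in place of $\beta_0$, and that $\E\|X\|^4+\E u^4(W,\beta^*)<\infty$. Then $U_n^*(\cdot,\hat\beta)\Rightarrow_pU_\infty(\cdot,\beta^*)$.
\end{theorem}

This gives the bootstrap limits of \citet{Li} under the null, where $\beta^*=\beta_0$, and under fixed alternatives. The null conclusion also holds under contiguous alternatives, since contiguity preserves convergence in probability. Moreover, Lemma \ref{l:lln} with $g=u$ shows that $KS_n/\sqrt n$ converges in probability to $\sup_t|\E[u(W,\beta^*)I(X^\top\beta^*\le t)]|$. The bootstrap test is therefore consistent whenever this number is positive.

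\subsection{The Case of Unknown Scale}\label{s:scale}

Now let $Y_i=\max(0,X_i^\top\beta_0+\sigma_0e_i)$ with $\sigma_0>0$. For $\theta=(\beta^\top,\sigma)^\top$, put $z=(Y-X^\top\beta)/\sigma$, $z'=-X^\top\beta/\sigma$, and
\[
m(W,\theta)=dz-(1-d)\lambda(z'),\qquad
\mathbb G(t)=-\E[\partial_\theta m(W,\theta_0)I(X^\top\beta_0\le t)].
\]

\begin{theorem}\label{t:scale}
In this model, assume (B1) and $\E\|X\|^2<\infty$. Suppose that $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\psi(W_i)+o_p(1)$ with $\E\psi(W)=0$ and $\E\|\psi(W)\|^2<\infty$. Then $n^{-1/2}\sum_i m(W_i,\hat\theta)I(X_i^\top\hat\beta\le t)$ converges weakly in $\ell^\infty(\R)$ to the centered Gaussian process with the same covariance as
\[
t\mapsto m(W,\theta_0)I(X^\top\beta_0\le t)-\mathbb G^\top(t)\psi(W).
\]
\end{theorem}

For maximum likelihood, $\psi$ is the inverse information matrix times the joint score, and we recover the two-parameter null limit of \citet{Li}.

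\section{Conclusion}

The null limit of the Tobit score process follows from a comparison with the latent errors and two elementary counts. The argument is tailored to the problem: it uses normal latent errors and a bounded index density, and entropy methods can dispense with both. Here the first is part of the null hypothesis and the second is already assumed in the original theorem, so nothing is lost.

\section*{Appendix A: Proofs}

The assumptions are as follows.
\begin{itemize}
\item[(B1)] The observations are i.i.d., and there is $C<\infty$ such that $\PP(|X^\top\beta_0-t|\le\gamma)\le C\gamma$ for all $t\in\R$ and $\gamma\ge0$.
\item[(B2)] $\E\|X\|^2<\infty$, and $H(\beta_0)$ is nonsingular.
\item[(B3)] $\sqrt n(\hat\beta-\beta_0)=H^{-1}(\beta_0)S_n+o_p(1)$, where $S_n=n^{-1/2}\sum_i u(W_i,\beta_0)X_i$.
\end{itemize}
In the numbering of \citet{Li}, (B1) is (A1) for the compact set $\{\beta_0\}$, (B2) follows from (A2) and (A3), and (B3) is part of (A4).

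Write $\eta_i=X_i^\top\beta_0$ and $I_i(t)=I(\eta_i\le t)$. Let $F$ be the distribution function of $\eta_1$, which is continuous by (B1), and let $F_n=n^{-1}\sum_iI_i$. Let $\mathbf u$ and $\mathbf e$ be the vectors with coordinates $u(W_i,\beta_0)$ and $e_i$.

For a finite partition of $\R$, let $\osc f$ be the supremum of $|f(s)-f(t)|$ over $s,t$ in a common part. We use the standard characterization of weak convergence \citep[Theorem 18.14]{V98}.
\begin{itemize}
\item[(W)] Bounded processes $Z_n$ converge weakly in $\ell^\infty(\R)$ to a tight limit if and only if their finite-dimensional distributions converge and, for each $\epsilon>0$, some finite partition satisfies $\limsup_n\PP(\osc Z_n\ge\epsilon)\le\epsilon$.
\end{itemize}

\begin{lemma}[Comparison]\label{l:comp}
Under correct specification, every nonempty set $\mathcal C\subset\{-1,0,1\}^n$ that is a measurable function of $X_1,\dots,X_n$ satisfies
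\[
\E\max_{c\in\mathcal C}|c^\top\mathbf u|\le\E\max_{c\in\mathcal C}|c^\top\mathbf e|.
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\max_{c\in\mathcal C}|c^\top x|$ is convex and is determined by $W_1,\dots,W_n$. Apply the conditional Jensen inequality to \eqref{e:key}.
\end{proof}

The changes in the indicators are recorded by
\begin{gather*}
c(t,\beta)=\bigl(I(X_i^\top\beta\le t)-I_i(t)\bigr)_{i\le n},\\
\mathcal C_r=\{c(t,\beta):t\in\R,\ \|\beta-\beta_0\|<r\},\qquad
K_r=\max_{c\in\mathcal C_r}\sum_{i=1}^n|c_i|.
\end{gather*}
The set $\mathcal C_r$ depends only on the covariates. It is measurable because each of its elements is attained at a rational $(t,\beta)$: raise $t$ slightly to remove ties, then perturb. The next two lemmas do not use the Tobit model.

\begin{lemma}[Counting]\label{l:count}
Under (B1), for every $r>0$,
\[
|\mathcal C_r|\le(2n+1)^{p+1},\qquad \E\bigl[(K_r/n)^2\bigr]\le n^{-1}+4Cr\,\E\|X\|.
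\]
\end{lemma}

\begin{proof}
Any $k$ affine functions divide $\R^q$ into convex cells, according to which of them are positive. Let $N(k,q)$ be the largest possible number of cells. The last function can split a cell of the others only if it is nonconstant and its zero hyperplane meets that cell. Hence $N(k,q)\le N(k-1,q)+N(k-1,q-1)$. Since $N(0,q)=N(k,0)=1$, induction gives $N(k,q)\le(k+1)^q$. Applying this to the $2n$ functions $X_i^\top\beta-t$ and $\eta_i-t$ of $(t,\beta)$ proves the first bound.

If $\|\beta-\beta_0\|<r$ and $c_i(t,\beta)\ne0$, then $t$ lies between $\eta_i$ and $X_i^\top\beta$, so $|\eta_i-t|\le r\|X_i\|$. Any two observations whose indicators change at the same $(t,\beta)$ therefore have close indices, and
\[
K_r^2\le\#\bigl\{(i,j):|\eta_i-\eta_j|\le2r\max(\|X_i\|,\|X_j\|)\bigr\}.
\]
The right side involves neither $t$ nor $\beta$. There are $n$ diagonal pairs. For $i\ne j$, conditioning on $X_i$ and using (B1) gives $\PP(|\eta_j-\eta_i|\le2r\|X_i\|)\le2Cr\,\E\|X\|$, and the same holds with $i$ and $j$ exchanged. Summing over pairs proves the second bound.
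\end{proof}

\begin{lemma}[Averages]\label{l:lln}
Assume (B1), $\E\|X\|<\infty$, and $\hat\beta\to\beta_0$ in probability. Let $g(W,\theta)$ be continuous in a Euclidean parameter $\theta$ near $\theta_0$, with $|g|$ bounded there by an integrable function of $W$. If $\max_{i\le n}\|\bar\theta_i-\theta_0\|=o_p(1)$, then
\[
\sup_{t\in[-\infty,\infty]}\Bigl|\frac1n\sum_{i=1}^n g(W_i,\bar\theta_i)I(X_i^\top\hat\beta\le t)-\E[g(W_1,\theta_0)I_1(t)]\Bigr|=o_p(1).
\]
\end{lemma}

\begin{proof}
Put $g_i=g(W_i,\theta_0)$. Choose $r=r_n\to0$ so that, with probability tending to one, $\|\hat\beta-\beta_0\|<r$ and $\max_i\|\bar\theta_i-\theta_0\|<r$. On that event, for all $t$ and all $M>0$, the average differs from $n^{-1}\sum_ig_iI_i(t)$ by at most
\[
\frac1n\sum_i\sup_{\|\theta-\theta_0\|<r}|g(W_i,\theta)-g_i|+\frac{MK_r}n+\frac1n\sum_i|g_i|I(|g_i|>M).
\]
By dominated convergence and Lemma \ref{l:count}, the mean of this bound tends to zero as $n\to\infty$ and then $M\to\infty$. Finally, the functions $n^{-1}\sum_ig_i^{\pm}I_i(t)$ are nondecreasing in $t$. By the law of large numbers they converge at each $t\in[-\infty,\infty]$ to continuous limits, so they converge uniformly.
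\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
Write $G(t)=G(t,\beta_0)$ and $H=H(\beta_0)$. By \eqref{e:key}, $\E\|S_n\|^2\le\E\|X\|^2$, so (B3) gives $\hat\beta-\beta_0=O_p(n^{-1/2})$.

\smallskip
\emph{Step 1 (indicator part).} If $\xi_1,\dots,\xi_N$ are centered normal variables with variances at most $v$, then $\exp(s\,\E\max_j|\xi_j|)\le2N\exp(s^2v/2)$ for all $s>0$. Optimizing over $s$ gives $\E\max_j|\xi_j|\le\sqrt{2v\log(2N)}$.

Take $r=n^{-1/3}$. Given the covariates, each $c^\top\mathbf e$ with $c\in\mathcal C_r$ is centered normal with variance at most $K_r$. Lemmas \ref{l:comp} and \ref{l:count} therefore give
\begin{align*}
\frac1{\sqrt n}\,\E\max_{c\in\mathcal C_r}|c^\top\mathbf u|
&\le\sqrt{2\log\{2(2n+1)^{p+1}\}}\;\E\sqrt{K_r/n}\\
&\le\sqrt{2\log\{2(2n+1)^{p+1}\}}\;\bigl(n^{-1}+4Cr\,\E\|X\|\bigr)^{1/4}\longrightarrow0.
\end{align*}
Since $\PP(\|\hat\beta-\beta_0\|<r)\to1$, it follows that $\sup_t|c(t,\hat\beta)^\top\mathbf u|=o_p(\sqrt n)$.

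\smallskip
\emph{Step 2 (smooth part).} By \eqref{e:grad} and the mean value theorem, there are points $\bar\beta_i$ between $\beta_0$ and $\hat\beta$ such that
\begin{align*}
U_n(t,\hat\beta)={}&U_n(t,\beta_0)+\frac{c(t,\hat\beta)^\top\mathbf u}{\sqrt n}\\
&-\Bigl[\frac1n\sum_{i=1}^n w(W_i,\bar\beta_i)X_iI(X_i^\top\hat\beta\le t)\Bigr]^\top\sqrt n(\hat\beta-\beta_0).
\end{align*}
Lemma \ref{l:lln}, applied to the coordinates of $wX$, shows that the bracket converges in probability, uniformly in $t$, to the bounded function $G(t)$. With Step 1 and (B3), this gives $U_n(t,\hat\beta)=Z_n(t)+o_p(1)$ uniformly in $t$, where
\[
Z_n(t)=U_n(t,\beta_0)-G^\top(t)H^{-1}S_n.
\]
This is \eqref{e:rep}.

\smallskip
\emph{Step 3 (weak convergence).} The process $Z_n$ is a normalized sum of i.i.d.\ copies of $\Sigma(\cdot,\beta_0)$, which is centered and square integrable by \eqref{e:key} and (B2). By the central limit theorem, its finite-dimensional distributions converge to those of $U_\infty(\cdot,\beta_0)$.

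Partition $\R$ into finitely many intervals of $F$-mass at most $\delta$. For $s,t$ in a common interval, the Cauchy--Schwarz inequality gives $\|G(s)-G(t)\|^2\le\delta\,\E\|X\|^2$. Hence
\[
\E\osc(G^\top H^{-1}S_n)\le\sqrt\delta\,\|H^{-1}\|\,\E\|X\|^2.
\]

Let $B$ be a Brownian motion on $[0,1]$ independent of the covariates, with modulus of continuity $\omega$. Given the covariates, the process $n^{-1/2}\sum_ie_iI_i(t)$ is centered Gaussian with covariance $\min\{F_n(s),F_n(t)\}$, so it has the law of $B(F_n(t))$. Apply Lemma \ref{l:comp} to the vectors $(I_i(s)-I_i(t))_{i\le n}$ with $s,t$ in a common interval. This gives
\[
\E\osc U_n(\cdot,\beta_0)\le\E\osc(B\circ F_n)\le\E\,\omega\bigl(\delta+2\|F_n-F\|_\infty\bigr).
\]
Here $\|F_n-F\|_\infty=o_p(1)$ by the Glivenko--Cantelli theorem, and $\omega$ is bounded by the integrable variable $2\max_{[0,1]}|B|$. Therefore
\[
\limsup_n\E\osc Z_n\le\E\,\omega(2\delta)+\sqrt\delta\,\|H^{-1}\|\,\E\|X\|^2.
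\]
The right side tends to zero with $\delta$, by the continuity of $B$ and dominated convergence. Markov's inequality and (W) give $Z_n\Rightarrow U_\infty(\cdot,\beta_0)$, and Step 2 transfers this limit to $U_n(\cdot,\hat\beta)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:boot}]
Use the notation above with $\beta^*$ in place of $\beta_0$, and put $\hat u_i=u(W_i,\hat\beta)$. Stars on $\PP$ and $\E$ denote conditioning on the data.

\smallskip
\emph{Step 1 (fixing the data).} By \eqref{e:grad}, $|u(W,\beta)|\le|u(W,\beta^*)|+\|X\|$ when $\|\beta-\beta^*\|\le1$. Thus $u^2(1+\|X\|^2)$ has an integrable bound near $\beta^*$. It follows that $\max_i\hat u_i^2(1+\|X_i\|^2)/n=o_p(1)$, and that Lemma \ref{l:lln} applies, with $\bar\theta_i=\hat\beta$, to the entries of
\[
wX,\qquad wXX^\top,\qquad u^2,\qquad u^2X,\qquad u^2XX^\top.
\]
Weak convergence to a tight limit implies convergence in the bounded Lipschitz distance \citep[Section 1.12]{VW96}. It therefore suffices to prove weak convergence along every deterministic sequence of samples, of sizes tending to infinity, for which these finitely many convergences hold. Fix such a sequence.

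\smallskip
\emph{Step 2 (finite-dimensional distributions).} Write $U_n^*(t,\hat\beta)=\sum_ia_{ni}(t)V_i$. By Step 1, $G_n(\cdot,\hat\beta)\to G$ uniformly, $H_n(\hat\beta)\to H$, and $\max_i|a_{ni}(t)|\to0$. Expanding the product also gives $\sum_ia_{ni}(s)a_{ni}(t)\to\E[\Sigma(s,\beta^*)\Sigma(t,\beta^*)]$. The Lindeberg theorem yields the required finite-dimensional limits.

\smallskip
\emph{Step 3 (oscillations).} Choose $-\infty=t_0<\dots<t_k=\infty$ with $F(t_j)-F(t_{j-1})\le\delta$. The vector $n^{-1/2}\sum_iV_i\hat u_iX_i$ is bounded in $L^2$. As in the preceding proof, the expected oscillation of the correction term in $U_n^*$ thus has limit superior $O(\sqrt\delta)$.

The remaining term, $M_n(t)=n^{-1/2}\sum_iV_i\hat u_iI(X_i^\top\hat\beta\le t)$, is a martingale in $t$. We deduce its tightness from its finite-dimensional limits, as in \citet{Loynes}. The increment $M_n(t_j)-M_n(t_{j-1})$ is bounded in $L^2$ and, again by the Lindeberg theorem, converges in law to $\zeta_j\sim N(0,v_j)$, where
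\[
v_j=\E[u^2(W,\beta^*)I(t_{j-1}<X^\top\beta^*\le t_j)].
\]
On each interval, apply Doob's maximal inequality to the submartingale $(|M_n(t)-M_n(t_{j-1})|-\epsilon)_+$. Uniform integrability and the bound $(|x|-\epsilon)_+\le x^4/\epsilon^3$ give
\[
\limsup_n\PP^*(\osc M_n\ge4\epsilon)\le\frac1\epsilon\sum_j\E(|\zeta_j|-\epsilon)_+\le\frac3{\epsilon^4}\sum_jv_j^2.
\]
This tends to zero with $\delta$, since $\sum_jv_j=\E u^2(W,\beta^*)$ and $\max_jv_j\to0$. Now apply (W).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:scale}]
As in \eqref{e:key}, $m(W_i,\theta_0)=\E[e_i\mid W_1,\dots,W_n]$. Hence Lemma \ref{l:comp} and Step 1 of the proof of Theorem \ref{t:main} hold with $m$ in place of $u$. The derivatives
\[
\partial_\beta m=-\sigma^{-1}[d-(1-d)\dot\lambda(z')]X,\qquad
\partial_\sigma m=-\sigma^{-1}[dz-(1-d)z'\dot\lambda(z')]
\]
are continuous in $\theta$. Near $\theta_0$ they are bounded by a constant multiple of the square-integrable variable $|Y|+\|X\|$. Step 2, with Lemma \ref{l:lln} applied to $\partial_\theta m$, shows that the process equals
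\[
\frac1{\sqrt n}\sum_{i=1}^n\bigl[m(W_i,\theta_0)I_i(t)-\mathbb G^\top(t)\psi(W_i)\bigr]+o_p(1)
\]
uniformly in $t$. Step 3 then applies with $n^{-1/2}\sum_i\psi(W_i)$ in place of $H^{-1}S_n$, because this sum is bounded in $L^2$ and $\|\mathbb G(s)-\mathbb G(t)\|^2\le|F(s)-F(t)|\,\E\|\partial_\theta m(W,\theta_0)\|^2$.
\end{proof}

\end{document}
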